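# A Square-Root Law for the Network Speed-Up of Randomized Gradient-Free Distributed Online Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work studies the gradient-free distributed online algorithm of Pang and Hu, in which each of $N$ agents forms a Gaussian forward difference of a time-varying convex Lipschitz function. We ask how much the network gains from averaging $N$ independent estimates. With central differences, the noise term of the dynamic regret is divided by $N$. With forward differences it is divided only by $\sqrt N$, whenever the ratio of the smoothing parameter $\mu$ to the step-size $\gamma$ lies between $e^{-\sqrt N}$ and $N^{-1/4}$. Below this range the gain is $\ln(\gamma/\mu)$ until it reaches $N$, so a linear speed-up requires an exponentially small smoothing parameter. Above this range the gain is $(N\gamma^2/\mu^2)^{1/3}$. For unconstrained problems of dimension $p\ge N^3$, we prove upper and lower bounds that match up to a fixed power of $\ln p$ and of a mixing parameter of the digraph. The lower bound already holds when all agents have the same objective and its minimizer never moves.

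## I. Introduction

A gradient estimate built from two function values in $\mathbb R^p$ is very noisy, and a network offers a natural remedy. If $N$ agents probe independent directions and average their updates, the variance should fall by a factor of $N$. This is the linear speed-up familiar from mini-batch methods [5].

The algorithm of Pang and Hu [1] uses a forward difference, so that one of the two queries is the decision actually played. The variance of this oracle depends on where it is called: it has order $p$ where the function is nearly affine, and can have order $p^2$ near a kink. Averaging therefore has two effects. It reduces the noise, and it makes the decisions more predictable, so that time-varying objectives can lead the agents onto a kink more often. This paper determines the net gain and its dependence on the smoothing parameter.

*Related Works:* The algorithm in [1] combines the oracle of Nesterov and Spokoiny [2] with surplus-based consensus [3], [4]. On compact sets, [1] reports a dynamic regret of $\mathcal O(N^{4/3}p^{2/3}\omega_T^{1/3}T^{2/3})$ for the sum of the local objectives, which shows no gain from $N$. A related method for time-varying digraphs appears in [9]. The nonsmooth analyses in [1], [2] use the worst-case second moment $(p+4)^2$.

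Duchi et al. [6] observed that this order is attained by $\|x\|$ at the origin, and avoided it by randomizing the base point. Shamir [7] showed that central differences have second moment $\mathcal O(p)$ everywhere. They have since been used for dynamic regret [8] and in networks [10]. These works change the oracle. To our knowledge, the speed-up of the forward oracle itself has not been determined.

Our upper bound builds on the idea in [6] that a random point is unlikely to be near a kink. Here the only randomness is that of the iterates, which the objectives can partly steer.

*Contributions:* The results are threefold, and are stated here up to logarithmic and mixing factors. 1) We bound the dynamic regret for all constant step-sizes and smoothing parameters in terms of an explicit effective number of agents. 2) We give a matching lower bound. Its objectives are flat on a shrinking ball, which gathers the agents without exciting the oracle, and then expose a kink at the center. 3) We deduce that, for minimizer path length $\omega$, the best regret with a polynomially small ratio $\mu/\gamma$ has order $N^{3/4}\omega\sqrt{pT}$. Central differences achieve $N^{1/2}\omega\sqrt{pT}$.

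*Notations:* $C$ and $c$ denote positive absolute constants whose values may change, $\|\cdot\|$ is the Euclidean norm, and $y_+=\max\{y,0\}$. The vector $\xi$ is standard Gaussian in $\mathbb R^p$. We set $\ell=\ln p$ and $z=10\sqrt\ell$, so that $e^{-z^2/2}=p^{-50}$.

## II. Problem Formulation and Preliminaries

### A. Problem Definition

At time-step $t$, agent $i\in\{1,\dots,N\}$ plays $x^i_t\in\mathbb R^p$ and may evaluate its local objective $f^t_i$ twice. Let $f^t=\sum_i f^t_i$ have a minimizer $x^\star_t$. The dynamic regret and the minimizer path length, measured from the starting point $0$, are
$$\mathbf R_i(T)=\sum_{t=0}^{T-1}\big(f^t(x^i_t)-f^t(x^\star_t)\big),\qquad \omega_T=\|x^\star_0\|+\sum_{t=0}^{T-2}\|x^\star_{t+1}-x^\star_t\|.$$
We take the constraint set of [1] to be $\mathbb R^p$, in order to separate the effect of averaging from that of a boundary.

**Assumption 1.** The functions $f^t_i$ are convex, 1-Lipschitz on $\mathbb R^p$, and fixed before the algorithm is run.

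**Assumption 2.** $N\ge2$, $p\ge N^3$, and $p$ exceeds a sufficiently large absolute constant.

Assumption 2 makes the oracle noise, rather than the consensus error, the leading term.

### B. Preliminaries

We use three standard facts [12], [13].

- **(G1)** If $h$ is $K$-Lipschitz, then $\mathbf E e^{y(h(\xi)-\mathbf Eh(\xi))}\le e^{y^2K^2/2}$ for all real $y$. In particular, $\operatorname{Var}h(\xi)\le K^2$, and each tail at distance $Kz$ from the mean has probability at most $p^{-50}$.
- **(G2)** With probability at least $1-2p^{-50}$, all singular values of a $p\times N$ standard Gaussian matrix are within $\sqrt N+z$ of $\sqrt p$.
- **(G3)** The average of $N$ independent centered variables of sub-exponential norm at most $K$ exceeds $Ky$ in modulus with probability at most $2e^{-cN\min\{y,y^2\}}$.

Define the Gaussian smoothing and its normalized gap by
$$P_vf(x)=\mathbf Ef(x+\sqrt v\,\xi),\qquad b_s(f,x)=\frac{P_{s^2}f(x)-f(x)}{s}.$$

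**Lemma 1.** *Let $f$ be convex and 1-Lipschitz, and let $a=(f(x+\mu\xi)-f(x))/\mu$.*

1. *The map $s\mapsto P_{s^2}f(x)$ is convex, non-decreasing and $\sqrt p$-Lipschitz on $[0,\infty)$. Hence $b_s(f,x)$ is non-decreasing in $s$ and lies in $[0,\sqrt p]$.*
2. *The variable $a$ is 1-Lipschitz in $\xi$, has mean $b=b_\mu(f,x)$, and satisfies $\mathbf E[a\xi]=\nabla P_{\mu^2}f(x)$.*
3. *$(p-2)b^2\le\mathbf E\|a\xi\|^2\le Cp(1+b^2)$.*

*Proof:* The function $s\mapsto\mathbf Ef(x+s\xi)$ is convex and even, and $\mathbf E\|\xi\|\le\sqrt p$. This gives 1). The gradient formula in 2) is from [2], and the rest of 2) is immediate. Both bounds in 3) follow from the Cauchy–Schwarz inequality, using $\mathbf E\|\xi\|^{-2}=1/(p-2)$, $\mathbf E\|\xi\|^4\le3p^2$ and $\mathbf E(a-b)^4\le C$. $\Box$

## III. The Online Gradient-Free Algorithm

Let $\mathbf W_r$ be row-stochastic and $\mathbf W_c$ column-stochastic. Starting from $x^i_0=y^i_0=0$, the algorithm of [1] is
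$$\begin{aligned}
x^i_{t+1}&=\sum_j[\mathbf W_r]_{ij}x^j_t+\delta y^i_t-\gamma g^i_t,\\
y^i_{t+1}&=\sum_j[\mathbf W_c]_{ij}y^j_t-\sum_j[\mathbf W_r]_{ij}x^j_t+x^i_t-\delta y^i_t,
\end{aligned}$$
with the oracle
$$g^i_t=a^i_t\xi^i_t,\qquad a^i_t=\frac{f^t_i(x^i_t+\mu\xi^i_t)-f^t_i(x^i_t)}{\mu}.$$
The $\xi^i_t$ are independent standard Gaussian vectors. Let $\mathcal F_t$ be generated by those drawn before time $t$, and put $b^i_t=b_\mu(f^t_i,x^i_t)$ and $\bar g_t=\frac1N\sum_ig^i_t$.

Write $\mathbf W=\left[\begin{smallmatrix}\mathbf W_r&\delta I\\ I-\mathbf W_r&\mathbf W_c-\delta I\end{smallmatrix}\right]$, and $w_{ij}(k)=[\mathbf W^k]_{ij}$ for $i,j\le N$. With $\bar\phi_t=\frac1N\sum_i(x^i_t+y^i_t)$, we have
$$x^i_t=-\gamma\sum_{r<t}\sum_jw_{ij}(t-1-r)g^j_r,\qquad \bar\phi_{t+1}=\bar\phi_t-\gamma\bar g_t.\tag{1}$$

**Assumption 3.** For some $\kappa\ge2$, we have $\sum_j|w_{ij}(k)-1/N|\le\kappa e^{-k/\kappa}$ for all $i$ and all $k\ge0$.

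**Remark 1.** On a strongly connected digraph with self-loops, a finite $\kappa$ exists for every small $\delta>0$; see [3] and [1, Lemma 2]. Our bounds are most informative for rapidly mixing networks.

For example, let $\mathbf W_r=\mathbf W_c$ be doubly stochastic with total-variation mixing time $t_{\rm m}$. For $\delta=0$, the $\infty$-norm of $\mathbf W^k$ on pairs of zero-sum vectors is at most $Ct_{\rm m}e^{-ck/t_{\rm m}}$. A bound of this form survives any perturbation $0\le\delta\le c/t_{\rm m}^2$. Thus $\kappa=\mathcal O(1)$ on the complete graph and $\kappa=\mathcal O(\ln N)$ on expanders.

Put $\tau=\lceil50\kappa\ln(\kappa p)\rceil$. **We write $A\lesssim B$ if $A\le\tau^CB$.** Assumption 3 gives $\sum_j|w_{ij}(k)|\le2\kappa$, and also
$$\sum_j|w_{ij}(k)-1/N|\le p^{-40l}\qquad\text{for } l\ge1,\ k\ge l\tau-1.\tag{2}$$
In particular, $w_{ij}(k)\ge1/(2N)$ for $k\ge\tau-1$.

## IV. Performance Analysis via Dynamic Regret

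Let $L=(\ln(\gamma/\mu))_+$. Define the *effective number of agents* $S$ by
$$\frac1S=\frac1N+\frac1{\sqrt N+L}+\frac{\min\{(N\mu/\gamma)^{2/3},\,p\}}{N}.\tag{3}$$

All proofs take $\gamma=1$. This loses no generality: replacing $f$ by $f(\gamma\,\cdot)/\gamma$ divides the iterates, the smoothing parameter, the path length and the regret by $\gamma$.

We first limit how close an adaptively weighted sum of Gaussian vectors can come to a kink. Below, $v_n$ is the variance per coordinate added after step $n$, and $d_n$ measures how far the remaining coefficients can steer the sum.

**Lemma 2.** *Let $M\le p^3$, and let $\xi_1,\dots,\xi_M$ be independent standard Gaussian vectors. Let $a_k$ be a measurable function of $\xi_1,\dots,\xi_k$ that is 1-Lipschitz in $\xi_k$. For deterministic $X_0\in\mathbb R^p$ and $w_k\in\mathbb R$, set*
$$c_k=w_ka_k,\quad X_n=X_0+\sum_{k\le n}c_k\xi_k,\quad v_n=\sum_{k>n}c_k^2,\quad d_n=\sum_{k>n}\min\{|w_k|,|c_k|\}.$$
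*Fix a convex 1-Lipschitz function $f$ and $s>0$. With probability at least $1-p^{-10}$, the following holds simultaneously for all $0\le m\le M$ and $\eta\ge0$. If $v_m\le p^{10}s^2$, and $d_n\le\eta(s^2+v_n)$ for every $n\ge m$, then*
$$b_s(f,X_M)\le C\ell^4\Big(1+s\eta+s\sqrt{\frac p{s^2+v_m}}\Big).$$

*Proof:* See Appendix A. $\Box$

The next lemma bounds the time average of the excess variance.

**Lemma 3.** *Under Assumptions 1–3, every set $\mathcal T$ of $p^2$ consecutive time-steps satisfies*
$$\frac1{N^2}\sum_{t\in\mathcal T}\sum_i\mathbf E[(b^i_t)^2]\lesssim\frac{p^2}S.$$

*Proof:* The left side is at most $p^3/N$, so we may assume $\tau\le p$. Condition on the history before $\mathcal T$, and relabel $\mathcal T$ as $\{0,\dots,p^2-1\}$.

Order the pairs $(r,j)$ lexicographically. By (1), each $x^i_t$ is a point $X_M$ as in Lemma 2, with $M=Nt$ and weights $-w_{ij}(t-1-r)$. Consider the event on which:

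- $|a^i_t-b^i_t|\le z$ for all $i$ and $t$;
- the conclusion of Lemma 2 holds for $(f^t_i,x^i_t)$, for all $i$ and $t$ and all powers of two $s\in[p^{-4N},p^4]$.

Its complement has probability at most $p^{-5}$ and contributes at most $1/N$. We work on this event. There $|a^i_t|\le2\sqrt p$, so $\sqrt{v_0}\le p^2\cdot2\kappa\cdot2\sqrt p\le p^4$ in every application of Lemma 2.

**Step 1.** A bound of order $p^2\nu_0$, where $\nu_0=N^{-1/2}+(\mu^2/N)^{1/3}$:

Let $\nu=\tau^K\nu_0$, with $K$ an absolute constant chosen below. We may assume $\nu\le p$, since otherwise the bound $p^3/N$ suffices. For $t\ge-\tau$, define the variance spent and the remaining budget by
$$V_t=\frac1{N^2}\sum_{0\le r<t}\sum_j(a^j_r)^2,\qquad Z_t=\nu(t+2\tau)+p\nu^2-V_t.$$
We show by induction that
$$Z_t\ge\nu\tau\quad(t\ge-\tau),\qquad Z_t\ge\Big(1-\frac1{2\tau}\Big)Z_{t-1}\quad(t>-\tau).\tag{4}$$
This is clear for $t\le0$. Suppose it holds up to time $t\ge0$, and put $t'=t-\tau$. Then $Z_t\ge Z_{t'}/2$. Choose a power of two $s$ with
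$$Z_{t'}+\mu^2\le s^2<4(Z_{t'}+\mu^2).$$
We have $1/p\le s^2\le p^8$, and therefore $v_0\le p^{10}s^2$.

Fix an agent $i$ and an index $n<M$. Let $r$ be the time-step of direction $n+1$, so that $d_n\le2\kappa(t-r)$. If $r+1\le t'$, then (2) gives $4v_n\ge V_{t'}-V_{r+1}$, and hence
$$\nu(t'-r-1)=Z_{t'}-Z_{r+1}+V_{t'}-V_{r+1}\le s^2+4v_n.$$
Since $\nu\tau\le s^2$, it follows that $\nu(t-r)\le3s^2+4v_n$. This last inequality also holds if $r+1>t'$. Thus Lemma 2 applies with $m=0$ and $\eta=8\kappa/\nu$.

Moreover, $s^2+4v_0\ge Z_{t'}+V_{t'}\ge p\nu^2$. As $s\ge\mu$, Lemmas 1 and 2 give $b^i_t\le C\ell^4(1+\kappa s/\nu)$ for every $i$. Consequently
$$V_{t+1}-V_t\le\frac{\tau^C}N\Big(1+\frac{Z_{t'}+\mu^2}{\nu^2}\Big)\le\frac{Z_{t'}}{4\tau}+\frac\nu2.$$
Here $C$ does not depend on $K$, and the last inequality holds for large $K$ because
$$\frac1N\le\tau^{-K}\nu,\qquad\frac1{N\nu^2}\le\tau^{-2K},\qquad\frac{\mu^2}{N\nu^2}\le\tau^{-3K}\nu.$$
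Therefore $Z_{t+1}\ge(1-\frac1{2\tau})Z_t+\frac\nu2$, which proves (4).

In particular, $V_{p^2}\le4p^2\nu$. The claim of this step follows from $(b^i_t)^2\le2(a^i_t)^2+2z^2$.

**Step 2.** A bound of order $p^2(1/N+1/L)$ when $L\ge4\ell$:

Put $J=\min\{N,\lfloor L/(4\ell)\rfloor\}$ and $\sigma_j=p^{-1-3j}$ for $0\le j\le J$. Then $\sigma_J\ge\mu$.

Fix $i$, and call $t$ *marked* if $|a^i_t|\ge1$. At unmarked times, $b^i_t\le1+z$. For marked $t$, let $r(t)$ be the last marked time not exceeding $t-\tau$. It fails to exist for at most $\tau$ marked times, and at those we use $(b^i_t)^2\le p$.

Suppose $r(t)$ exists. In the expansion of $x^i_t$, the coefficient of $\xi^i_{r(t)}$ has modulus at least $1/(2N)\ge\sigma_0$. Let $n_j$ be the last index $n$ with $v_n\ge\sigma_j^2$. Then
$$M-N(t-r(t))\le n_0\le\dots\le n_J<M.$$
Hence some $j<J$ satisfies
$$k:=n_{j+1}-n_j+1\le1+N(t-r(t))/J.$$
Take $m=n_j$, and let $s$ be the power of two in $[\sqrt{v_m}/p,\,2\sqrt{v_m}/p)$. Then $s\ge p^2\sigma_{j+1}\ge\mu$ and $s\in[p^{-4N},p^4]$. Since $v_{m+k}<\sigma_{j+1}^2$, every $n\ge m$ satisfies
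$$d_n\le\sqrt{kv_n}+\sqrt M\,\sigma_{j+1}\le\sqrt{kv_n}+s\le\frac{2\sqrt k}s(s^2+v_n).$$
Lemmas 1 and 2 now give
$$(b^i_t)^2\lesssim1+N(t-r(t))/J.$$

A given time $t_0$ belongs to at most $\tau$ of the intervals $(r(t),t]$. Indeed, such a $t$ lies in $[t_1,t_1+\tau)$, where $t_1$ is the first marked time with $t_1\ge t_0$. Thus $\sum_t(t-r(t))\le\tau p^2$, and $\sum_t(b^i_t)^2\lesssim p^2(1+N/J)$. Summing over $i$ proves the claim of this step.

Finally, use Step 2 if $L\ge\max\{4\ell,\sqrt N\}$. Otherwise use the smaller of the bound in Step 1 and $p^3/N$. $\Box$

We can now bound the dynamic regret.

**Theorem 1.** *Suppose Assumptions 1–3 hold and $T\ge p^2$. For all $\gamma,\mu>0$ and every agent $i$,*
$$\mathbf E[\mathbf R_i(T)]\lesssim N\Big(\frac{\omega_T^2}\gamma+\frac{\gamma pT}S+\mu\sqrt p\,T\Big).$$
*The last term is at most the middle one when $\mu\le\gamma p^{3/2}/N$.*

*Proof:* We follow the usual potential argument [11].

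**Step 1.** Bound of the noise and the consensus error:

Extend the objectives by zero after time $T-1$, and put
$$\mathcal A=\frac p{N^2}\sum_{t<T}\sum_j\mathbf E[1+(b^j_t)^2].$$
Lemma 3 gives $\mathcal A\lesssim pT/S$, while Assumption 2 gives $\mathcal A\ge N^2T$.

Given $\mathcal F_t$, the $g^j_t$ are independent and their means have norm at most 1. Lemma 1 therefore yields
$$\sum_{t<T}\mathbf E\|\bar g_t\|^2\le C\mathcal A,\qquad\sum_{t<T}\mathbf E\|g^j_t\|\le\sqrt{CTN^2\mathcal A}\le C\mathcal A.$$
By (1) and Assumption 3, every agent $j$ satisfies
$$\sum_{t<T}\mathbf E\|x^j_t-\bar\phi_t\|\le C\kappa^2\mathcal A.\tag{5}$$

**Step 2.** Bound of the dynamic regret:

Convexity and Lemma 1 give
$$\langle\mathbf E[g^j_t|\mathcal F_t],\bar\phi_t-x^\star_t\rangle\ge f^t_j(\bar\phi_t)-f^t_j(x^\star_t)-2\|x^j_t-\bar\phi_t\|-\mu\sqrt p.$$
Let $\Delta_t=\frac2N\mathbf E[f^t(\bar\phi_t)-f^t(x^\star_t)]\ge0$ and $D_t^2=\mathbf E\|\bar\phi_t-x^\star_t\|^2$, with $x^\star_T=x^\star_{T-1}$. Expanding the square and using the triangle inequality in mean square, we obtain
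$$D_{t+1}^2\le D_t^2-\Delta_t+\epsilon_t+2D_{t+1}\|x^\star_{t+1}-x^\star_t\|,$$
where
$$\epsilon_t=\mathbf E\|\bar g_t\|^2+\frac4N\sum_j\mathbf E\|x^j_t-\bar\phi_t\|+2\mu\sqrt p.$$
Put $\mathcal E=\sum_{t<T}\epsilon_t$ and $D=\max_{t\le T}D_t$. Summation gives
$$D_t^2+\sum_{r<t}\Delta_r\le2D\omega_T+\mathcal E\qquad(t\le T).$$
Hence $D\le2\omega_T+\sqrt{\mathcal E}$, and so $\sum_t\Delta_t\le5\omega_T^2+2\mathcal E$. Passing from $\bar\phi_t$ to $x^i_t$ by (5), we find
$$\mathbf E[\mathbf R_i(T)]\le CN(\omega_T^2+\kappa^2\mathcal A+\mu\sqrt p\,T).\tag{6}$$
This proves the bound. The final assertion follows from the third term of (3). $\Box$

The next theorem shows that every term of (3) is necessary.

**Theorem 2.** *Suppose Assumptions 2 and 3 hold and $T\ge\tau p^2$. For all $\gamma,\mu>0$ and $\omega\ge0$, there are objectives satisfying Assumption 1, identical across agents and with $\omega_T\le\omega$, such that every agent has*
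$$\mathbf E[\mathbf R_i(T)]\gtrsim N\Big(\min\Big\{\omega T,\frac{\omega^2}\gamma\Big\}+\frac{\gamma pT}S\Big).$$

*Proof:* See Section V. $\Box$

**Corollary 1.** *Suppose Assumptions 2 and 3 hold, $T\ge\tau p^2$ and $\omega>0$. Fix the ratio $\mu/\gamma\le p^{3/2}/N$, and optimize $\gamma$. Up to a factor $\tau^C$, the worst-case expected regret over objectives satisfying Assumption 1 with $\omega_T\le\omega$ is $N\omega\sqrt{pT/S}$. Explicitly:*

| Range of $\mu/\gamma$ | Order of $S$ | Regret divided by $\omega\sqrt{pT}$ |
|---|---|---|
| $(0,\,e^{-N}]$ | $N$ | $N^{1/2}$ |
| $[e^{-N},\,e^{-\sqrt N}]$ | $\ln(\gamma/\mu)$ | $N/\sqrt{\ln(\gamma/\mu)}$ |
| $[e^{-\sqrt N},\,N^{-1/4}]$ | $\sqrt N$ | $N^{3/4}$ |
| $[N^{-1/4},\,p^{3/2}/N]$ | $(N\gamma^2/\mu^2)^{1/3}$ | $N^{5/6}(\mu/\gamma)^{1/3}$ |

*Proof:* For the upper bound, take $\gamma=\omega\sqrt{S/(pT)}$ in Theorem 1. For every $\gamma$, the bracket in Theorem 2 is at least $\min\{\omega T,\omega\sqrt{pT/S}\}$. The second entry is the smaller one, since $p/S\le3p^2\le T$. $\Box$

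**Remark 2.** The central difference $(f(x+\mu\xi)-f(x-\mu\xi))/(2\mu)$ gives the same mean gradient estimate. It is also 1-Lipschitz in $\xi$, and it has mean zero, which is the property exploited in [7]. For this oracle, (6) holds with $\mathcal A=pT/N$. The tuned regret is then $\lesssim\omega\sqrt{NpT}$ for every $\mu\le\gamma$. When $\kappa$ and $\ln p$ are $N^{o(1)}$, the forward oracle matches this only if $\ln(\gamma/\mu)\ge N^{1-o(1)}$.

## V. Worst-Case Examples

This section proves Theorem 2. It suffices to attain each term by a separate sequence of objectives.

**Step 1.** The tracking term:

Take $f^t_i(x)=\|x-x^\star\|$ with $\|x^\star\|=\omega$. By (1), $\|\mathbf Ex^i_t\|\le2\kappa t$. Each time-step $t\le\omega/(4\kappa)$ therefore costs at least $N\omega/2$ in expectation. This gives the first term.

**Step 2.** A family of sparse sequences:

From now on, all agents receive
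$$\theta_k(\|x\|-R_k)_+,\qquad0<\theta_k\le1,\quad R_k\ge0,$$
at time $k\tau$, and the zero function at all other times. We take $x^\star_t=0$, so $\omega_T=0$. If unique minimizers are wanted, replace each $f$ by $(1-\epsilon)f+\epsilon\|\cdot\|$. The expected regret is continuous at $\epsilon=0$ by dominated convergence.

Call time $k\tau$ *round $k$*, and call it *plain* if $(\theta_k,R_k)=(1,0)$. Within a round we omit time indices, and write $\hat g=\mathbf E[\bar g|\mathcal F_{k\tau}]$. Put
$$Y_k=\bar\phi_{k\tau},\qquad\varepsilon_k=\max_j\|x^j_{k\tau}-Y_k\|.$$
Then $Y_{k+1}=Y_k-\bar g$ and $\|\hat g\|\le\theta_k$.

Our sequences satisfy $\theta_{k-1}\le p\theta_k$, where $\theta_{-1}=1$. Since $\|g^j\|\le\theta\|\xi^j\|^2$, (1) and (2) give
$$\mathbf E\varepsilon_k\le\sum_{l=1}^kp^{-40l}\theta_{k-l}Np\le p^{-35}\min\{\theta_k,\theta_{k-1}\}.\tag{7}$$
Thus a plain round contributes at least $N(\mathbf E\|Y_k\|-p^{-35})$ to every agent's expected regret.

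Let $h(x)=\mathbf E\|x+\mu\xi\|$ and $q(x)=\sqrt{\|x\|^2+\mu^2p}$. By (G1), $q^2-\mu^2\le h^2\le q^2$. In a plain round, it follows that
$$b^j\ge\frac{\mu(p-1)}{2\|x^j\|+\mu\sqrt p}.\tag{8}$$

**Step 3.** The first and third terms of (3):

Make every round plain. Put
$$\mu_0=\min\{\mu,p^{3/2}/N\},\qquad\Lambda=\frac pN\max\{1,(N\mu_0)^{2/3}\}\le p^2.$$
We claim that $\mathbf E[\|\bar g\|^2|\mathcal F_{k\tau}]\ge c\Lambda$ whenever $\|Y_k\|\le\Lambda$ and $\varepsilon_k\le1$.

The norm has a unit subgradient $e$ at $x^j$, and $a^j\ge\langle e,\xi^j\rangle$. The conditional second moment of $g^j$ is therefore at least $(p+2)/2$. Together with Lemma 1, this shows that its total conditional variance is at least $cp(1+(b^j)^2)$. If $N\mu_0\ge1$, then (8) gives
$$b^j\ge c\min\{\mu p/\Lambda,\sqrt p\}\ge c(N\mu_0)^{1/3}.$$
The claim follows by conditional independence.

Let $D=Cp^2$ with $C$ large. Define the convex function $\psi(x)=\|x\|^2$ for $\|x\|\le D$, and $\psi(x)=2D\|x\|-D^2$ otherwise. Then
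$$\psi(Y_{k+1})\ge\psi(Y_k)-\langle\nabla\psi(Y_k),\bar g\rangle+\|\bar g\|^2\,\mathbf 1\{\|Y_k\|\le D/2,\ \|\bar g\|\le D/2\}.$$
The conditional fourth moment of $\|\bar g\|$ is at most $\mathbf E\|\xi\|^8=\mathcal O(p^4)$. By the choice of $D$, truncating $\|\bar g\|$ at $D/2$ removes at most half of the lower bound in the claim. Using $\|\nabla\psi(x)\|\le2\|x\|$, (7) and Markov's inequality, we get
$$\mathbf E\psi(Y_{k+1})-\mathbf E\psi(Y_k)\ge c\Lambda-C\,\mathbf E\|Y_k\|.$$

There are $n\ge T/\tau\ge p^2$ rounds. Let $\Sigma=\sum_{k<n}\mathbf E\|Y_k\|$, and choose $k\in[n/2,n)$ with $\mathbf E\|Y_k\|\le3\Sigma/n$. Summing up to $k$ gives $c\Lambda n\le C\Sigma+6D\Sigma/n$. Hence $\Sigma\ge c\Lambda n$, and the regret is $\gtrsim N\Lambda T$.

This also covers the second term of (3), unless
$$\mu<N^{-1/4},\qquad L\le N,\qquad N\ge z^{20}.$$
We assume these three conditions in the remaining steps.

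**Step 4.** Estimates for one round:

Put $B=z+\max_jb^j/\theta$ and $e=Y_k/q(Y_k)$. Call round $k$ *regular* if all of the following hold:

- $\varepsilon_k\le\min\{\theta_k,\theta_{k-1}\}$;
- $|a^j-b^j|\le\theta z$ for every $j$;
- the singular values of $[\xi^1,\dots,\xi^N]$ lie in $[\sqrt p/2,2\sqrt p]$;
- $|\langle e,\bar g-\hat g\rangle|\le\theta Bz^2/\sqrt N$.

The variables $a^j\langle e,\xi^j\rangle$ have conditional sub-exponential norm at most $C\theta B$. By (7) and (G1)–(G3), a round is regular with probability at least $1-p^{-30}$. In a regular round,
$$\|\bar g\|\le2\theta B\sqrt{p/N}\le4p/\sqrt N,\tag{9}$$
and concavity of the square root gives
$$q(Y_{k+1})\le q(Y_k)-\langle e,\hat g\rangle+\theta\Big(\frac{Bz^2}{\sqrt N}+\frac{2\theta B^2p}{Nq(Y_k)}\Big).\tag{10}$$

In a regular round we also have
$$q(Y_k)\ge\max\{R+4\mu+\theta,\ 20(\mu\sqrt p+\theta)\}\quad\Longrightarrow\quad\langle e,\hat g\rangle\ge\theta/2.\tag{11}$$
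To see this, note that $h(x^j)\ge R+3\mu$. By Chebyshev's inequality, the point $x^j+\mu\xi$ lies in the flat ball with probability at most $1/9$. The conditional mean of $g^j$ is thus within $\theta/9$ of $\theta\nabla h(x^j)$. By convexity,
$$\langle Y_k,\nabla h(x^j)\rangle\ge h(x^j)-h(0)-\theta\ge q(Y_k)-2\theta-2\mu\sqrt p\ge0.9\,q(Y_k),$$
which proves (11).

Finally, the objective $f$ of the round satisfies $f(y)-f(x)\le\theta(\|y\|-\max\{\|x\|,R\})_+$. Taking $y=x+\mu\xi$ and using (G1), we obtain
$$\frac{b^j}\theta\le1+\min\Big\{\frac{(q(x^j)-R)_+}\mu,\ \frac{\mu p}{2\max\{\|x^j\|,R\}}\Big\}.\tag{12}$$

**Step 5.** Gathering the agents:

Let $\rho_0=zp/\sqrt N$. A *gathering phase* starts with $\rho=\rho_0$ and continues while $\rho\ge50\mu\sqrt p$. In each of its rounds, set $\chi=N$ if $\mu p\le\rho\le p/N$, and $\chi=\sqrt N$ otherwise. Then use
$$\theta=\frac{\chi\rho}{z^3p},\qquad R=\rho-4(\mu+\theta)\ge\rho/2,$$
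and replace $\rho$ by $\rho-\theta/4$.

A *cycle* consists of a gathering phase followed by $\lceil8\rho_0\rceil$ plain rounds. We repeat this cycle throughout the horizon. The schedule is deterministic, and it satisfies $\theta_k\le1$ and $\theta_{k-1}\le p\theta_k$.

The range of $\ln\rho$ on which $\chi=N$ has length at most $L$. The remaining range has length at most $2\ell$. The number of rounds per cycle is therefore
$$n_{\rm cyc}\le Cz^5\,\frac{p(\sqrt N+L)}N\le p^2.\tag{13}$$

We claim that, in a regular gathering round,
$$q(Y_k)\le\rho\quad\Longrightarrow\quad q(Y_{k+1})\le\rho-\theta/4.\tag{14}$$
By (12), $B\le z+5+\min\{5\theta/\mu,\ \mu p/\rho\}$. If $\chi=N$, this is at most $2z$. If $\chi=\sqrt N$, it is at most $z+5+\sqrt{5\theta p/\rho}\le N^{1/4}$. In both cases,
$$\frac{Bz^2}{\sqrt N}\le z^{-3},\qquad\frac{\theta B^2p}{N\rho}\le\frac4z.$$
So the bracket in (10) is at most $1/4$ when $q(Y_k)\ge\rho/2$. There are three cases.

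- If $q(Y_k)\ge\rho-3\theta$, then (11) applies, and $q$ falls by at least $\theta/4$.
- If $\rho/2\le q(Y_k)<\rho-3\theta$, then $q$ rises by at most $5\theta/4$.
- If $q(Y_k)<\rho/2$, then (9) gives $\|\bar g\|^2\le16\theta\rho/z\le\rho^2/16$.

Each case yields (14).

**Step 6.** Most cycles start with $q\le\rho_0$:

Consider any regular round with $q(Y_k)\ge\rho_0/2$. Then $\|x^j\|\ge\rho_0/4$, so (12) and $\mu<N^{-1/4}$ give $B\le N^{1/4}$. The bracket in (10) is again at most $1/4$. Using (9) and (11), we see that every regular round satisfies
$$q(Y_{k+1})\le\begin{cases}\max\{q(Y_k),\,2\rho_0\}&\text{in a gathering round},\\ \max\{q(Y_k)-1/4,\,\rho_0\}&\text{in a plain round}.\end{cases}$$

Let $\Phi_m$ be the value of $(q(Y_k)-\rho_0)_+$ at the start of cycle $m$, so that $\Phi_0=0$. If all rounds of cycle $m$ are regular, then $\Phi_{m+1}\le(\Phi_m-2\rho_0)_+$. A cycle contains an irregular round with probability at most $p^{-28}$, and $\mathbf E(\Phi_{m+1}-\Phi_m)^2\le Cp^6$ by (13). The Cauchy–Schwarz inequality gives
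$$2\rho_0\,\mathbf P(\Phi_{m+1}>0)\le\mathbf E\Phi_m-\mathbf E\Phi_{m+1}+p^{-10}.$$
Summing over $m$, the expected fraction of cycles that start with $q>\rho_0$ is at most $p^{-10}$.

**Step 7.** The second term of (3):

Suppose that a cycle starts with $q\le\rho_0$ and is regular up to and including its first plain round $k$. By (14), $q(Y_k)<50\mu\sqrt p$. Since $\varepsilon_k\le\theta_{k-1}$, every agent has $\|x^j\|\le51\mu\sqrt p$.

By (8), $a^j\ge c\sqrt p$ for all $j$. The lower bound on the singular values then gives $\|\bar g\|\ge cp/\sqrt N$. As $\|Y_k\|\le50\sqrt p$ and $p/\sqrt N\ge p^{5/6}$, we conclude that
$$\|Y_{k+1}\|\ge cp/\sqrt N.$$
By Jensen's inequality, the conditional expectation of this norm falls by at most 1 per round. The remaining plain rounds therefore contribute at least $cp^2/N$ to the conditional expectation of the sum of the norms.

By Step 6, this happens in at least half of the complete cycles in expectation. There are at least $T/(2\tau n_{\rm cyc})$ complete cycles. With (7) and (13), we obtain
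$$\mathbf E[\mathbf R_i(T)]\gtrsim N\cdot\frac{p^2}N\cdot\frac{NT}{p(\sqrt N+L)}=\frac{NpT}{\sqrt N+L}.$$
This completes the proof of Theorem 2. $\Box$

## VI. Conclusions

This work has determined the network speed-up of the forward-difference algorithm for unconstrained nonsmooth online problems, up to logarithmic and mixing factors. Over a wide range of smoothing parameters, $N$ agents reduce the noise term of the regret only by $\sqrt N$. The full factor $N$ requires an exponentially small smoothing parameter or a different oracle. We have not optimized the power of $\tau$, and we have not treated active constraints or dimensions below $N^3$. The construction for the square-root regime relies on time variation, and it remains open whether a fixed objective can cause the same loss.

## Appendix

### A. Proof of Lemma 2

Put $D_u=(P_{2u}f-P_uf)/u$. By Lemma 1,
$$b_s(f,\cdot)\le3sD_{s^2},\qquad0\le D_u\le\sqrt{p/u}.\tag{15}$$
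We show that $D_u(X_M)$ cannot be much larger than $D_{2u}(X_M)$, and then iterate. This scheme was suggested by the smoothing estimate for convex gradient flows [14].

For Steps 1–3, fix $u=2^js^2$ with $0\le j\le15\ell$, and set $A=\ell u$.

**Step 1.** A test function:

Let $F=uD_u-(1+1/\ell)uD_{2u}$. Then $F=P_{u/2}G$ for a smooth 4-Lipschitz function $G$.

For fixed $x$, write $\psi(v)=P_vf(x)$. By Lemma 1, $\sqrt v\,\psi'(v)$ is non-negative and non-decreasing. Also, $\sqrt{(A+2y)/(A+y)}\le1+1/\ell$ for $0\le y\le2u$. Hence
$$P_AF(x)=\int_u^{2u}\big[\psi'(A+y)-(1+1/\ell)\psi'(A+2y)\big]\,dy\le0.\tag{16}$$

**Step 2.** Four events:

Let $\mathcal U$ be a uniform grid of $[0,A]$ with $\lceil\ell p\rceil$ subintervals. Let $\mathcal C$ be the set of integer multiples of $\sqrt{u/p}$ of modulus at most $2p^5\sqrt u$. Put $\alpha_k=\mathbf E[a_k|\xi_1,\dots,\xi_{k-1}]$. For each choice of its indices, each statement below fails with probability at most $Cp^{-50}$.

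*(a) $|a_k-\alpha_k|\le z$ and $\|\xi_k\|\le z\sqrt p$.*

This follows from (G1).

*(b) For $U\in\mathcal U$ and $y\in\mathcal C$ with $y^2+U\ge A$, we have $P_UF(X_{n-1}+y\xi_n)\le4z\sqrt A$.*

In distribution, $y\xi_n=\sqrt{y^2+U-A}\,\xi'+\sqrt{A-U}\,\xi''$ with independent standard Gaussian $\xi',\xi''$. Given $X_{n-1}$ and $\xi'$, the mean of the left side is non-positive by (16). Now apply (G1) to $\xi''$.

For the last two events, fix $n$ and $U\in\mathcal U$. For $k>n$, put $r_k=U-\sum_{n<l<k}c_l^2$. If $r_k>0$, define on $I_k=[-\sqrt{r_k},\sqrt{r_k}]$ the function
$$H_k(y)=P_{r_k-y^2}F(X_{k-1}+y\xi_k)-P_{r_k}F(X_{k-1}).$$
Otherwise set $I_k=\{0\}$ and $H_k=0$. Let $\beta_k$ be the point of $I_k$ nearest to $w_k\alpha_k$ if $|\alpha_k|>2z$, and let $\beta_k=0$ otherwise. Both $I_k$ and $\beta_k$ are determined before $\xi_k$ is drawn.

*(c) For all $y,y'\in I_k$, we have $|H_k(y)-H_k(y')|\le C\ell|y-y'|+p^{-3}\sqrt A$.*

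We use the Maurey–Pisier rotation argument [12]. Let $\sigma^2=r_k+u/2$, and let $\mathbf E'$ average over an independent standard Gaussian $\xi'$. Then
$$H_k'(y)=\mathbf E'\Big\langle\nabla G\big(X_{k-1}+y\xi_k+\sqrt{\sigma^2-y^2}\,\xi'\big),\ \xi_k-\frac{y}{\sqrt{\sigma^2-y^2}}\,\xi'\Big\rangle.$$
Given the past, the two Gaussian combinations here are uncorrelated, and hence independent. The second has covariance $\frac{\sigma^2}{\sigma^2-y^2}I\preceq3\ell I$. With $K^2=192\ell$, Jensen's inequality therefore bounds the conditional expectation of $\exp(H_k'(y)^2/K^2)$ by $\sqrt2$.

By Markov's inequality, except with probability $3p^{-50}$,
$$\int_{I_k}\exp\big(H_k'(y)^2/K^2\big)\,dy\le e^{z^2/2}\sqrt A.$$
Integrating the inequality $|\zeta|\le z+e^{\zeta^2-z^2}$ with $\zeta=H_k'/K$ gives (c).

*(d) If $\sum_{k>n}\beta_k^2\le4A$, then $\sum_{k>n}H_k(\beta_k)\le8z\sqrt A$.*

Given the past, $H_k(\beta_k)$ has mean zero and is $4|\beta_k|$-Lipschitz in $\xi_k$. Repeated use of (G1) gives
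$$\mathbf E\exp\Big(\lambda\sum_{k>n}H_k(\beta_k)-8\lambda^2\sum_{k>n}\beta_k^2\Big)\le1.$$
Take $\lambda=z/(8\sqrt A)$ and apply Markov's inequality.

There are fewer than $p^{15}$ statements in total, including all choices of $j$. They hold simultaneously with probability at least $1-p^{-10}$. The rest of the proof is deterministic on this event.

**Step 3.** Comparison of adjacent scales:

Let $m$ and $\eta$ satisfy the hypotheses, and suppose $v_m\ge A$. Let $n>m$ be the first index with $v_n<A$, so that $c_n^2+v_n\ge A$. Round $v_n$ up to $U\in\mathcal U$, and round $c_n$ away from zero to $y\in\mathcal C$. The latter is possible because $c_n^2\le p^{10}u$. By (a) and (b),
$$P_UF(X_n)\le8z\sqrt A.$$

Since $U\ge v_n$, we have $c_k\in I_k$ for all $k>n$. Considering the two cases in the definition of $\beta_k$, event (a) gives
$$|\beta_k|\le2|c_k|,\qquad|c_k-\beta_k|\le3z\min\{|w_k|,|c_k|\}.$$
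In particular, $\sum_{k>n}\beta_k^2\le4A$. By telescoping, (c) and (d),
$$P_{U-v_n}F(X_M)-P_UF(X_n)=\sum_{k>n}H_k(c_k)\le(8z+1)\sqrt A+C\ell^{3/2}d_n.$$
Also $|P_{U-v_n}F-F|\le4\sqrt{p(U-v_n)}\le4\sqrt u$, and $d_n\le\eta(s^2+A)\le2\ell\eta u$. Combining these bounds and dividing by $u$ yields
$$D_u(X_M)\le(1+1/\ell)D_{2u}(X_M)+C\big(\ell u^{-1/2}+\ell^{5/2}\eta\big).\tag{17}$$

**Step 4.** Iteration:

Let $J\ge0$ be the least integer with $\ell2^Js^2>v_m$. Then $J\le15\ell$, so $(1+1/\ell)^J\le e^{15}$. Moreover, $2^Js^2\ge(s^2+v_m)/(2\ell)$. Apply (17) for $j<J$, and (15) at $u=2^Js^2$. This gives
$$D_{s^2}(X_M)\le C\Big(\frac\ell s+\ell^{7/2}\eta+\sqrt{\frac{\ell p}{s^2+v_m}}\Big).$$
The first inequality in (15) completes the proof. $\Box$
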